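# Monotone Latent Alignment with Independent Factors: A Tight Stability Bound and a log² d Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Krasnov, Bertalanič and Fortuna observed that a monotone encoder trained with a decorrelation penalty tends to recover the factors of monotonically generated data. We determine how far this observation can be strengthened into a guarantee. Suppose that $d$ independent factors pass through an increasing generator and an increasing encoder, giving $d$ latents in $[0,1]$ whose signal variances are bounded below. We prove that if the total correlation of the latents is at most $s^2$, then the mean fraction of signal variance unexplained by the best matching of latents to factors is at most of order

$$\min\Big\{1,\ s\,\frac{\log(2+1/s)}{\log(d+1/s)}\Big\}.$$

The same holds if the off-diagonal DIP-VAE penalty is at most $s^2+s^4$. Examples with binary latents attain this order for every $d\ge2$ and $s>0$. Alignment is therefore guaranteed up to total correlation $o(\log^2 d)$, or DIP penalty $o(\log^4 d)$, and no further. At the threshold we construct a monotone map of $d$ fair bits that loses only $O(\log^2d)$ bits of entropy, although every output is almost uncorrelated with every input. On this map, the Spearman score that Krasnov et al. use as their primary metric tends to 1.

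## 1 Introduction

Independence of learned features does not in general identify the factors behind the data, because nonlinear maps can mix independent variables into other independent variables [1, 2]. Recovering the factors requires an inductive bias, and monotonicity is one that an architecture can enforce exactly.

Krasnov et al. [3] build monotonicity into Kolmogorov–Arnold networks (MKAN) and use them inside a DIP-VAE [4]. On images that depend monotonically on three independent factors, they find much better alignment than with unconstrained networks. They make no identifiability claim, and they leave both identifiability and total-correlation penalties [5] for future work.

Training never makes the latents exactly independent. The question is therefore how much dependence a monotone encoder can tolerate before its latents may become entangled. We answer it for $d$ independent factors and $d$ bounded, increasing latents whose signal variances are bounded below.

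**Our contributions are the following.**

**C1: An alignment guarantee.** Theorem 1 bounds the misalignment in terms of either penalty. It needs no smoothness, invertibility, non-Gaussianity or decoder. For a fixed total penalty, the bound tends to zero as $d$ grows.

**C2: Matching lower bounds.** Theorem 2 shows, using binary latents, that the guarantee is optimal up to a constant for every dimension and penalty level.

**C3: Complete entanglement at the threshold.** Theorem 3 gives a polynomial-size monotone network on $d$ fair bits with total correlation $O(\log^2d)$, in which every latent has correlation $O(\log d/d)$ with every factor. The sum-based Spearman score of [3] rates this network as asymptotically perfect.

## 2 Related Work

**Identifiability.** Restrictions that restore identifiability include triangular maps [6] and orthogonality conditions [7]. The maps in [6] are also called monotone, but there the $j$-th output need only increase in the $j$-th input. Buchholz and Schölkopf [8] prove approximate identifiability for almost isometric generators, with constants depending on the dimension. We know of no earlier stability rate for coordinatewise increasing models.

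**Correlation of increasing functions.** Increasing functions of independent variables are nonnegatively correlated [9]. Identifiability at zero penalty follows quickly from the equality case, and we claim no novelty for it. Quantitative bounds for pairs of functions appear in [10, 11].

Our upper bound borrows three ideas. The first is the hypercontractive argument of Kahn–Kalai–Linial and Friedgut [12, 13]. The second is the passage from continuous variables to binary digits [14, 15]. The third is Keller's use of the variance of a sum to control average correlation [16]. We combine these with a matching argument and a separate treatment of each latent's dominant factor, which the sharp rate requires.

**Monotone maps with nearly independent outputs.** Monotone maps cannot be pseudorandom generators [17], and monotone bijections of the discrete cube only permute coordinates [18]. For non-degenerate output bits, Theorem 1 is a stability version of the latter fact, and Theorem 3 shows where stability ends. Our examples use random DNFs in the style of Talagrand [10], analyzed by the collision method familiar from the leftover hash lemma.

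## 3 Monotonicity as a Source of Identifiability

### 3.1 Background: Monotone Codes

"Increasing" means measurable and coordinatewise nondecreasing. Logarithms are natural. The factors $Z$ are uniform on $[0,1]^d$, with $d\ge2$. This covers all independent real factors, since each is an increasing function of a uniform variable.

**Definition 1 (Monotone code).** A *monotone code* is a random vector $Y\in[0,1]^d$ whose coordinates are conditionally independent given $Z$ and whose *signals* $f_j(Z)=\mathbb E[Y_j\mid Z]$ are increasing. It is *$v$-active* if $\operatorname{Var}f_j\ge v$ for every $j$.

Consider an increasing generator $g$, an increasing encoder $F$ and independent noise of fixed variance, as in [3]. Then $Y_j=\varphi_j(F_j(g(Z))+\sigma\xi_j)$ is a monotone code for any increasing rescalings $\varphi_j:\mathbb R\to[0,1]$, such as rank transforms.

**Definition 2 (Penalties).**

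$$\mathrm{TC}(Y)=\mathrm{KL}\Big(\mathrm{law}(Y)\,\Big\|\,\bigotimes_j\mathrm{law}(Y_j)\Big),\qquad \mathrm{DIP}(Y)=\sum_{j\ne l}\operatorname{Cov}(Y_j,Y_l)^2.$$

Rescaling cannot increase TC. If the $\varphi_j$ are $M$-Lipschitz, it multiplies DIP by at most $M^4$, by Harris's inequality applied to $Mt-\varphi_j(t)$.

**Definition 3 (Misalignment).** With $\pi$ ranging over permutations,

$$\mathrm{Mis}(Y)=\min_\pi\frac1d\sum_{j=1}^d\frac{\mathbb E\operatorname{Var}(f_j\mid Z_{\pi(j)})}{\operatorname{Var}f_j}\in[0,1].$$

This is one minus the mean nonlinear $R^2$ of the best matching.

### 3.2 Random Monotone Units

Fix integers $n,w\ge1$, a number $p\in(0,1)$ and an intensity $\lambda>0$. Draw a Poisson number, with mean $\lambda p^{-w}$, of independent uniform tuples $S\in[n]^w$. For $x\in\{0,1\}^n$ put

$$T(x)=\mathrm{clip}\Big(\sum_S\mathrm{clip}\big(x_{S_1}+\dots+x_{S_w}-w+1\big)\Big),\tag{1}$$

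where $\mathrm{clip}$ truncates to $[0,1]$. This is a Kolmogorov–Arnold network with increasing piecewise linear edges. It outputs 1 exactly when some tuple lies within the ones of $x$. Over the draw of the tuples, $\Pr[T(x)=1]=\theta(|x|)$, where $|x|$ is the number of ones and

$$\theta(k)=1-e^{-\Lambda(k)},\qquad \Lambda(k)=\lambda\Big(\frac{k}{np}\Big)^w.$$

### 3.3 Theoretical Analysis

All proofs are in Appendix A. For $s>0$ define

$$\Psi_d(s)=\min\Big\{1,\ s\,\frac{\log(2+1/s)}{\log(d+1/s)}\Big\}.$$

**Theorem 1 (Alignment guarantee).** For every $v>0$ there is a constant $C_v$ with the following property. If a $v$-active monotone code satisfies $\mathrm{TC}(Y)\le s^2$ or $\mathrm{DIP}(Y)\le s^2+s^4$, then $\mathrm{Mis}(Y)\le C_v\Psi_d(s)$.

**Theorem 2 (Optimality).** There is an absolute $c>0$ such that, for all $d\ge2$ and $s>0$, some increasing $f:[0,1]^d\to\{0,1\}^d$ gives a $\frac15$-active code $Y=f(Z)$ with

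$$\mathrm{TC}(Y)\le s^2,\qquad \mathrm{DIP}(Y)\le s^2+s^4,\qquad \mathrm{Mis}(Y)\ge c\,\Psi_d(s).$$

For fixed $v\le\frac15$, the worst case therefore has four regimes.

| Penalty level | Order of worst-case misalignment |
|---|---|
| $s\le 1/d$ | $s$ |
| $1/d\le s\le 1/2$ | $s\log(1/s)/\log d$ |
| $1/2\le s\le\log d$ | $s/\log d$ |
| $s\ge\log d$ | $1$ |

At a large enough constant multiple of the threshold, the failure can be complete.

**Theorem 3 (Complete entanglement).** Let the factors $X$ be uniform on $\{0,1\}^d$. For all large $d$ there is an increasing map $X\mapsto Y\in\{0,1\}^d$, made of $d$ units (1) of size $d^{O(1)}$, such that:

1. The entropy of $Y$ is $d\log2-O(\log^2d)$. In particular, $\mathrm{TC}(Y)=O(\log^2d)$ and $\mathrm{DIP}(Y)=O(\log^4d)$.
2. Uniformly in $i$ and $j$, $\mathbb EY_j=\frac12+o(1)$ and $\operatorname{Corr}(Y_j,X_i)=O(\log d/d)$. Hence $\mathrm{Mis}(Y)=1-O(\log^2d/d^2)$.
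3. The Spearman correlation of $\sum_jY_j$ and $\sum_iX_i$ tends to 1.

The following lemma links the two penalties. It lets us prove the upper bound only for DIP and the lower bounds only for TC.

**Lemma 4.** Every random vector in $[0,1]^d$ satisfies $\mathrm{DIP}\le C(\mathrm{TC}+\mathrm{TC}^2)$, with $C$ absolute.

**Practical implications.** For noise-free latents with continuous marginals, activity is automatic: their ranks are uniform, so $v=1/12$. Put $h(Z_i)=\mathbb E[Y_j\mid Z_i]$. Since $h$ is increasing and $Y_j$ has the law of $Z_i$, the rearrangement inequality gives

$$\operatorname{Cov}(Y_j,Z_i)=\operatorname{Cov}(h,Z_i)\ge\operatorname{Cov}(h,Y_j)=\operatorname{Var}h.$$

The mean *per-coordinate* Spearman correlation with $Z$, after matching, is thus at least $1-C\Psi_d(\sqrt{\mathrm{TC}})$ for an absolute $C$.

Theorem 1 also puts a price on doubling the feature size, as the sizing rule of [3] may require. Given $2d$ latents on $d$ factors, all $v$-active, add $d$ unused factors. The misalignment is then at least $\frac12$, which forces $\mathrm{TC}\ge c_v\log^2d$ and $\mathrm{DIP}\ge c_v\log^4d$.

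## 4 Discussion and Limitations

**The threshold comes from one shared direction.** An active increasing latent with no influential factor has total influence at least of order $\log d$. Monotonicity prevents the responses of different latents from cancelling. The sum of $d$ such latents therefore has variance at least of order $d\log^2d$, which costs order $\log^2d$ in total correlation. Theorem 3 shows that all remaining dependence can be made to cost no more.

**A score based on sums does not certify alignment.** The primary metric of [3] measures this shared direction, so it can be nearly perfect for a completely entangled code. This does not contradict the three-factor experiment in [3], which also reports a per-coordinate score.

**Limitations.** (i) Our results concern population penalties and independent factors. (ii) Activity cannot be dropped: $(\mathbf 1[Z_1>\epsilon],\mathbf 1[Z_1>1-\epsilon])$ has vanishing penalties as $\epsilon\to0$ and misalignment $\frac12$. (iii) The constants are too large to give numerical guarantees at $d=3$. (iv) The examples have binary latents, and better bounds may hold for noise-free diffeomorphisms. Requiring exact reconstruction of the data does not by itself help, since each example can serve as the generator, with the identity as encoder and decoder.

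## 5 Conclusion

For active monotone codes of independent factors, approximate independence forces alignment at the optimal worst-case rate $\Psi_d$. The guarantee lasts until the total correlation reaches order $\log^2d$, where a monotone network can retain almost all the information and mix every factor. The corresponding threshold for smooth invertible models remains open.

## References

[1] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.

[2] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. ICML, 2019.

[3] M. Krasnov, B. Bertalanič, C. Fortuna. Monotonic Kolmogorov–Arnold networks: a theoretical and empirical study of monotonicity as an inductive bias. arXiv:2606.17886.

[4] A. Kumar, P. Sattigeri, A. Balakrishnan. Variational inference of disentangled latent concepts from unlabeled observations. ICLR, 2018.

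[5] H. Kim, A. Mnih. Disentangling by factorising. ICML, 2018.

[6] Q. Xi, B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. arXiv:2206.00801.

[7] M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385.

[8] S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. ICML, 2024.

[9] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[10] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

[11] G. Kalai, N. Keller, E. Mossel. On the correlation of increasing families. arXiv:1511.04600.

[12] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS, 1988.

[13] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

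[14] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, N. Linial. The influence of variables in product spaces. *Israel J. Math.*, 1992.

[15] N. Keller. On the influences of variables on Boolean functions in product spaces. arXiv:0905.4216.

[16] N. Keller. Lower bound on the correlation between monotone families in the average case. *Adv. Appl. Math.*, 2009.

[17] O. Goldreich, R. Izsak. Monotone circuits: one-way functions versus pseudorandom generators. *Theory of Computing*, 2012.

[18] S. Guo, T. Malkin, I. C. Oliveira, A. Rosen. The power of negations in cryptography. TCC, 2015.

[19] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix A: Full Proofs

Constants $c,C$ may change from line to line. They depend only on $v$ in A.3 and are absolute elsewhere. The ratio $\log(2+t)/\log(d+t)$ is nondecreasing in $t\geq 0$, so

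$$\Psi_d(Cs)\le C\Psi_d(s)\quad\text{for }C\ge1.\tag{2}$$

### A.1 Proof of Lemma 4

Assume $\mathrm{DIP}>0$. Let $\nu$ be the product of the marginals, and put

$$Q(y)=\mathrm{DIP}^{-1/2}\sum_{j\ne l}\operatorname{Cov}(Y_j,Y_l)(y_j-\mathbb EY_j)(y_l-\mathbb EY_l).$$

Under $\nu$, this is a centered quadratic form in independent centered variables bounded by 1, and its matrix has Frobenius norm 1. For such forms, the Hanson–Wright inequality [19] gives $\nu(|Q|>u)\le2e^{-c\min(u,u^2)}$. Hence $\log\mathbb E_\nu e^{tQ}\le Ct^2$ for $0\le t\le c$. The variational formula for KL yields

$$t\sqrt{\mathrm{DIP}}=t\,\mathbb EQ(Y)\le\mathrm{TC}+Ct^2.$$

Take $t=\min(c,\sqrt{\mathrm{TC}})$. ∎

### A.2 Influences of Increasing Functions

Let $r_b(t)\in\{-1,1\}$ encode the $b$-th binary digit of $t$, so that $2t-1=\sum_{b\ge1}2^{-b}r_b(t)$. Define

$$\hat f(i,b)=\mathbb E[f\,r_b(Z_i)],\qquad J_i(f)=\sum_b\hat f(i,b),\qquad a_i(f)=\mathbb E[f\,(2Z_i-1)].$$

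For $H\subseteq[d]$, let $V(f,H)=\mathbb E\operatorname{Var}(f\mid Z_H)$.

**Lemma 5.** Let $f,h:[0,1]^d\to[0,1]$ be increasing.

(a) $0\le\hat f(i,b)\le\min\{2a_i(f),2^{-b}\}$, $a_i(f)\le J_i(f)$, and $\sum_ia_i(f)^2\le1$.

(b) $\operatorname{Cov}(f,h)\ge a_i(f)a_i(h)$ for each $i$.

(c) $V(f,H)\le\sum_{i\notin H}a_i(f)$.

(d) Every bounded increasing $F$ satisfies $\sum_i\hat F(i,b)^2\le2^{1-b}\operatorname{Var}F$.

*Proof.* Up to a constant, $\mathbb E[f\mid Z_i]$ is a nonnegative mixture, of total mass at most 1, of steps $\mathbf 1[Z_i>t]$. For one step, $a_i=t(1-t)$, and the coefficient of $r_b$ lies between 0 and $\min\{t,1-t,2^{-b}\}$. This gives the first claim of (a). The other two follow from the digit expansion and Bessel's inequality.

For (b), steps at $t\le u$ have covariance $t(1-u)\ge t(1-t)u(1-u)$. By bilinearity, $\operatorname{Cov}(\mathbb E[f|Z_i],\mathbb E[h|Z_i])\ge a_i(f)a_i(h)$. The remaining term $\mathbb E\operatorname{Cov}(f,h\mid Z_i)$ is nonnegative by Harris's inequality.

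For (c), let $f^{(i)}$ be $f$ with $Z_i$ resampled. Monotonicity gives

$$\tfrac12\mathbb E(f-f^{(i)})^2\le\tfrac12\mathbb E|f-f^{(i)}|=a_i(f).$$

Now apply the Efron–Stein inequality conditionally on $Z_H$.

For (d), put $g_i=\mathbb E[F\mid Z_i]-\mathbb EF$. Let $m_1\le\dots\le m_{2^b}$ be its averages on the dyadic intervals of length $2^{-b}$. Then

$$0\le\hat F(i,b)=2^{-b}\sum_l(m_{2l}-m_{2l-1})\le2^{-b}(m_{2^b}-m_1)\le2^{(1-b)/2}\|g_i\|_2.$$

Finally, $\sum_i\|g_i\|_2^2\le\operatorname{Var}F$ by orthogonality. ∎

**Lemma 6.** Let $f:[0,1]^d\to[0,1]$ be increasing, let $k\ge1$ be an integer, and put $H_k(f)=\{i:a_i(f)>400^{-k}\}$. If $O\subseteq H_k(f)$ and $|O|\le1$, then

$$V(f,H_k(f))\le2^{-k}+\frac2k\sum_{i\notin O}J_i(f).$$

*Proof.* Expand $f$ in the Walsh basis of the digits. For a digit $e=(i,b)$, the half-difference $\partial_ef$ lies in $[0,\frac12]$ and has mean $\hat f(e)$. Thus

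$$\sum_{S\ni e}\hat f(S)^2=\|\partial_ef\|_2^2\le\hat f(e),\qquad\|\partial_ef\|_{4/3}^2\le\hat f(e)^{3/2}.$$

The quantity $V(f,H_k(f))$ is the total weight $\sum\hat f(S)^2$ of the sets containing a digit of a factor outside $H_k(f)$. Each such set belongs to one of three classes.

- Sets containing a digit $(o,b)$ with $o\in O$ and $b>k$. Their weight is at most $\sum_{b>k}2^{-b}=2^{-k}$.
- Sets with more than $k$ digits of factors outside $O$. Their weight is at most $k^{-1}\sum_{i\notin O}J_i(f)$.
- Sets of size at most $2k$.

For the last class we use Bonami's inequality in the form $\|h^{\le m}\|_2^2\le3^m\|h\|_{4/3}^2$, where $h^{\le m}$ is the part of degree at most $m$ [20, Ch. 9]. It bounds their weight by

$$9^k\sum_{i\notin H_k(f)}\sum_b\hat f(i,b)^{3/2}\le\sqrt2\Big(\frac9{20}\Big)^k\sum_{i\notin O}J_i(f)\le\frac1k\sum_{i\notin O}J_i(f).\qquad∎$$

### A.3 Proof of Theorem 1 (Alignment Guarantee)

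By Lemma 4 and (2), we may assume $\mathrm{DIP}\le s^2+s^4$. Write $a_{ji}=a_i(f_j)$ and $J_{ji}=J_i(f_j)$. For $j\ne l$, conditional independence gives $c_{jl}:=\operatorname{Cov}(Y_j,Y_l)=\operatorname{Cov}(f_j,f_l)$.

For any set $A$ of latents, Cauchy–Schwarz gives

$$\operatorname{Var}\sum_{j\in A}f_j\le|A|\big(\tfrac14+\sqrt{\mathrm{DIP}}\big)\le|A|\big(s+\tfrac12\big)^2.$$

Apply Lemma 5(d) to this sum. For any set $U$ of factors we obtain

$$\sum_{j\in A,\,i\in U}\hat f_j(i,b)\le2^{(1-b)/2}\big(s+\tfrac12\big)\sqrt{|A||U|},\qquad\sum_{j\in A,\,i\in U}J_{ji}\le4\big(s+\tfrac12\big)\sqrt{|A||U|}.\tag{3}$$

Fix an integer $k_0$ with $2^{-k_0}+8/k_0\le v/2$, and set $\alpha=400^{-k_0}$ and $s_0=\alpha^2/2$. Put $k=\lfloor\log d/(8\log400)\rfloor$, so that $400^{-k}\ge d^{-1/8}$ and $2^{-k}\le2d^{-1/70}$. Choose $d_0$ so that $k\ge k_0$ whenever $d\ge d_0$.

*Step 1: Matching.* Let $d\ge d_0$ and $H_j=H_k(f_j)$. Choose any $O_j\subseteq H_j$ with $|O_j|\le1$, and put $\mathcal J=\sum_j\sum_{i\notin O_j}J_{ji}$. Lemma 6 gives

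$$E:=\sum_jV(f_j,H_j)\le d2^{-k}+2\mathcal J/k.$$

If $H_j$ meets $H_l$ for some $l\ne j$, then $c_{jl}^2\ge d^{-1/2}$ by Lemma 5(b). The number $n_*$ of such latents $j$ is thus at most $\mathrm{DIP}\sqrt d$.

Among the other latents, let $n_0,n_1,n_2$ count those with $|H_j|=0$, $|H_j|=1$ and $|H_j|\ge2$. Activity gives $n_0\le E/v$. Disjointness gives $n_1+2n_2\le d$, so $n_2\le n_0+n_*$.

Match the $n_1$ singleton latents to their factors and complete the permutation arbitrarily. Then $d\cdot\mathrm{Mis}\le E/v+n_0+n_2+n_*$, and therefore

$$\mathrm{Mis}\le C\Big(d^{-1/70}+\frac{\mathcal J}{d\log d}+\frac{\mathrm{DIP}}{\sqrt d}\Big).\tag{4}$$

*Step 2: The case $s\ge s_0$.* If $d<d_0$ or $s>\log d$, then $\Psi_d(s)\ge c$ and there is nothing to prove. Otherwise take all $O_j$ empty. By (3), $\mathcal J\le Csd$, so (4) gives $\mathrm{Mis}\le Cs/\log d\le C\Psi_d(s)$.

*Step 3: A linear bound for $s<s_0$.* Here $d\ge2$ is arbitrary. Let $G_j=H_{k_0}(f_j)$. Since $c_{jl}\le2s<\alpha^2$, these sets are disjoint by Lemma 5(b). Each has size at most $\alpha^{-2}$ by Lemma 5(a).

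Let $A=\{j:G_j=\emptyset\}$, and let $U$ be the set of factors in no $G_j$. Disjointness gives $|U|\le|A|$. For $i\notin U$, let $o(i)$ be the latent with $i\in G_{o(i)}$. Lemma 5(b) gives $a_{ji}\le c_{j,o(i)}/\alpha$ for $j\ne o(i)$, so

$$\sum_{i\notin U}\sum_{j\ne o(i)}a_{ji}^2\le\alpha^{-4}\,\mathrm{DIP}\le Cs^2.\tag{5}$$

For $j\in A$, the increasing function $\tilde f_j=\mathbb E[f_j\mid Z_U]$ has the same $a_i$ and $J_i$ as $f_j$ on $U$, and zero elsewhere. In particular, $H_{k_0}(\tilde f_j)=\emptyset$. Lemmas 6 and 5(c) give

$$v\le\operatorname{Var}\tilde f_j+V(f_j,U)\le2^{-k_0}+\frac2{k_0}\sum_{i\in U}J_{ji}+\sum_{i\notin U}a_{ji}.$$

Sum over $j\in A$, using (3), (5) and $|U|\le|A|$. This yields $v|A|\le\frac v2|A|+Cs\sqrt{|A|d}$, whence $|U|\le|A|\le Cs^2d$.

At most $|A|$ latents have $|G_j|\ge2$, so $R=\{j:|G_j|\ne1\}$ has size at most $Cs^2d$. Using (3) for factors in $U$ and (5) for the rest,

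$$\sum_{j\notin R}\sum_{i\notin G_j}a_{ji}\le4\sqrt{d|U|}+Csd\le Csd.\tag{6}$$

Match each $j\notin R$ to the factor in $G_j$. Lemma 5(c) gives $\mathrm{Mis}\le Cs$. This finishes the proof when $d<d_0$ or $s\le d^{-1/100}$, since then $\Psi_d(s)\ge cs$.

*Step 4: The case $d\ge d_0$ and $d^{-1/100}<s<s_0$.* Take $O_j=G_j\subseteq H_j$ for $j\notin R$, and $O_j=\emptyset$ for $j\in R$. By (3), the latents in $R$ contribute at most $4\sqrt{|R|d}\le Csd$ to $\mathcal J$. For the others, bound each digit level both by (3) and by (6) with Lemma 5(a). Their contribution is at most

$$\sum_{b\ge1}\min\{Csd,\ 2^{(1-b)/2}d\}\le Csd\log(1/s).$$

Now (4) gives $\mathrm{Mis}\le Cs\log(1/s)/\log d\le C\Psi_d(s)$. ∎

### A.4 Estimates for Random Units

We use three standard facts. First, $\mathrm{TC}(Y)\le\mathrm{KL}(\mathrm{law}(Y)\|\nu)$ for every product measure $\nu$. Second, $\mathrm{KL}\le\log(1+\chi^2)$. Third, suppose that laws $\mu,\mu'$ on at most $d$ bits are within total variation $\epsilon\le\frac12$, and that all atoms of $\nu$ have mass at least $4^{-d}$. Continuity of entropy then gives

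$$|\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu'\|\nu)|\le C\epsilon\,(d+\log(1/\epsilon)).\tag{7}$$

Below, $I$ denotes mutual information, and $\operatorname{Cov}_T$ is covariance over the random unit.

**Lemma 7.** Let $\mathbf T=(T_1,\dots,T_n)$ be independent copies of the unit $T$ in (1), independent of all inputs.

(a) If $(X_i,X_i')$ are i.i.d. pairs of bits with $\Pr[X_i=X_i'=1]=q$, then

$$\mathbb E\operatorname{Cov}_T(T(X),T(X'))\le\lambda\Big(\frac{q+w/n}{p}\Big)^w.$$

(b) Let $x,x'$ be i.i.d. vectors with exactly $k\ge1$ ones, and put $\rho=|x\wedge x'|/k$. Let $\beta_j$ be further independent fair bits. Then

$$I\big(\mathbf T;(T_j(x))_j\big)\le\log\mathbb E(1+\rho^w)^n,\qquad I\big(\mathbf T;(T_j(x)\vee\beta_j)_j\big)\le\log\mathbb E(1+\theta(k)\rho^w)^n.$$

*Proof.* The tuples satisfied by both $x$ and $x'$ are those satisfied by $x\wedge x'$. Therefore

$$\operatorname{Cov}_T(T(x),T(x'))=e^{-\Lambda(|x|)-\Lambda(|x'|)}\big(e^{\Lambda(|x\wedge x'|)}-1\big).\tag{8}$$

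This lies between 0 and $\Lambda(|x\wedge x'|)$. Reveal a uniform tuple one entry at a time. Each entry is a repeat with probability at most $w/n$, and otherwise lies in $X\wedge X'$ with probability $q$. Hence $\mathbb E(|X\wedge X'|/n)^w\le(q+w/n)^w$, which proves (a).

For (b), write $\theta=\theta(k)$. Convexity of the exponential bounds (8) by $\rho^w\theta(1-\theta)$. Let $m_j(x)$ be the mean of output bit $j$ given $(\mathbf T,x)$. After averaging over $\mathbf T$, the output bits are i.i.d. with some mean $m$. Relative to this product law, the output law given $\mathbf T$ satisfies

$$1+\chi^2=\mathbb E_{x,x'}\prod_{j=1}^n\Big(1+\frac{(m_j(x)-m)(m_j(x')-m)}{m(1-m)}\Big).\tag{9}$$

For fixed $x,x'$ the factors are independent. In the first case $m=\theta$, and each factor has mean between 1 and $1+\rho^w$. In the second case $m_j=(1+T_j)/2$ and $m=(1+\theta)/2$, and each has mean between 1 and $1+\theta\rho^w$. Jensen's inequality completes the proof. ∎

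### A.5 Proof of Theorem 2 (Optimality)

By Lemma 4 and (2), it suffices to construct $\frac15$-active codes with $\mathrm{TC}\le Cs^2$ and $\mathrm{Mis}\ge c\Psi_d(s)$, and then rescale $s$.

Put $B_i=\mathbf 1[Z_i>\frac12]$. Every latent will be $Y_i=B_i$ unless it is *modified* to $B_i\vee T$. Here $T$ is an increasing Boolean function of the other factors, with mean $\tau\le\frac14$. All such latents have variance at least $\frac15$.

A modified latent has residual variance $\tau(1-\tau)/2$ given $Z_i$, and at least $(1-\tau)/4$ given any other single factor. It therefore contributes at least $\tau(1-\tau)/d$ to $\mathrm{Mis}$ under every matching. Let $d_1$ be a sufficiently large absolute constant.

**Case 1: $d\le d_1$.** Put $\tau=\min(s,\frac14)$ and modify $Y_2$ with $T=\mathbf 1[Z_1>1-\tau]$. With $\varepsilon=2Y_2-1$, the density of $Y$ against the uniform measure is $1+2\tau B_1\varepsilon$. Its $\chi^2$-divergence from the product density $1+\tau\varepsilon$ is at most $2\tau^2$. Also, $\mathrm{Mis}\ge c\tau\ge c\Psi_d(s)$.

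**Case 2: $d>d_1$ and $s\ge d^{-5}$.** Set

$$n=\lfloor d/2\rfloor,\quad p=10^{-4}\min(s,1)^{1/10},\quad w=\Big\lceil\frac{40\log d}{\log(1/p)}\Big\rceil,\quad\lambda=10^{-8}\min(1,s/w).$$

Then $w\asymp\log d/\log(2+1/s)$, so $\lambda\asymp\Psi_d(s)$. Moreover,

$$p^{w/2}\le d^{-20},\qquad np\ge c\sqrt d,\qquad np^{3/2}\ge cd^{1/4},\qquad d^{-6}\le\lambda\le p^{3/2}/12.$$

For $i\le n$ put $X_i=\mathbf 1[Z_i>1-p]$, and write $K=|X|$ and $B=(B_1,\dots,B_n)$. Modify $Y_{n+j}$ with $T_j(X)$ for $j\le n$, and call these $n$ latents $W$.

Let $\mathcal G$ be the event that $|B|\ge n/4$ and that $K$ lies in the window $|K/(np)-1|\le1/w$. Chernoff's bound gives $\Pr[\mathcal G^c]\le e^{-d^{1/3}}$. On the window, $\lambda/5\le\theta\le3\lambda$, and $\theta$ is $L$-Lipschitz with $L=3\lambda w/(np)$.

*Step 1: Misalignment.* Over the draw of $T_j$, the probability $\tau_j=\mathbb E_XT_j(X)$ has mean $\mathbb E\theta(K)\in[\lambda/6,4\lambda]$. By Lemma 7(a) with independent $X,X'$, its variance is at most

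$$\lambda\big(p+w/(np)\big)^w\le\lambda p^{w/2}\le\lambda d^{-20}.$$

By Chebyshev's inequality and a union bound, all $\tau_j$ lie in $[\lambda/12,5\lambda]$ with probability $1-o(1)$. On this event, $\mathrm{Mis}\ge c\Psi_d(s)$.

*Step 2: Splitting the total correlation.* Let $\nu_t$ be the law of $n$ i.i.d. bits of mean $(1+t)/2$. Averaged over $\mathbf T$, the law of $W$ given $(B,X)$ is $\nu_{\theta(K)}$. For any constant $t\in[0,1)$, the chain rule gives

$$\mathbb E_{\mathbf T}\mathrm{TC}\le I(\mathbf T;W\mid B)+\mathbb E_B\,\mathrm{KL}\big(\mathbb E[\nu_{\theta(K)}\mid B]\,\big\|\,\nu_t\big).\tag{10}$$

*Step 3: The first term.* Since $\mathbf T$ is independent of $(B,K)$, this term is at most $I(\mathbf T;W\mid B,K)$. Given $(B,K)$, the ones of $X$ form a uniform $K$-subset of the ones of $B$. On $\mathcal G$ we have $K/|B|\le6p$. With $\ell=\lceil\sqrt pK\rceil$, the overlap $\rho$ of two such subsets satisfies

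$$\Pr[\rho\ge\sqrt p]\le\binom K\ell(6p)^\ell\le(6e\sqrt p)^\ell\le e^{-np^{3/2}/2}.$$

On $\mathcal G$, Lemma 7(b) thus bounds the information by

$$\log\big(e^{3\lambda nd^{-20}}+e^{3\lambda n-np^{3/2}/2}\big)\le d^{-18}.$$

Off $\mathcal G$ it is at most $n\log2$. The first term of (10) is therefore at most $d^{-17}\le s^2$.

*Step 4: The second term.* Let $\tilde\theta$ be $\theta$ evaluated at $K$ clipped to the window. Put $t=\mathbb E\tilde\theta$ and $\Delta=\tilde\theta-t$. By (7), replacing $\theta(K)$ with $\tilde\theta$ changes the term by at most $s^2$.

Changing one $X_i$ changes $\Delta$ by at most $L$. With $\eta=nL=3\lambda w/p$, the bounded differences inequalities give

$$n\mathbb E\Delta^2\le\eta^2/4,\qquad\Pr[n\Delta^2>u]\le2e^{-2u/\eta^2}.$$

If $s\ge1$, convexity of KL bounds the term by $n\mathbb E\Delta^2/(1-t^2)\le Cs^2$.

If $s<1$, then $\eta\le\sqrt s/100$. Let $\Delta'$ be a conditionally independent copy of $\Delta$ given $B$, and put $\Gamma=n\Delta\Delta'/(1-t^2)$. The computation in (9) bounds the term by

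$$\mathbb E(1+\Gamma/n)^n-1\le\mathbb E\Gamma+\mathbb E\big[\Gamma^2e^{|\Gamma|}\big].$$

Since $|\Gamma|\le n\Delta^2+n\Delta'^2$, we have $\Pr[|\Gamma|>u]\le4e^{-u/\eta^2}$. The last expectation is thus at most $C\eta^4\le Cs^2$.

Flipping $B_i$ changes the conditional law of $X_i$ by $2p$ in total variation, so it changes $\mathbb E[\Delta\mid B]$ by at most $2pL$. Consequently

$$\mathbb E\Gamma\le2n\operatorname{Var}\mathbb E[\Delta\mid B]\le2n^2p^2L^2=18\lambda^2w^2\le s^2.$$

We have shown that $\mathbb E_{\mathbf T}\mathrm{TC}\le Cs^2$. By Markov's inequality, some $\mathbf T$ in the event of Step 1 has $\mathrm{TC}\le2Cs^2$.

**Case 3: $d>d_1$ and $s<d^{-5}$.** Set $n=\lfloor d/3\rfloor$, $p=\sqrt{s/n}$ and $\kappa=np\le s^{2/5}$. For $i\le n$ put

$$X_i=\mathbf 1[Z_i>1-p],\qquad X_i'=\mathbf 1[Z_{n+i}>1-p],\qquad B_i'=B_{n+i}.$$

For $j\le n$, modify $Y_{2n+j}$ with $T_j=\bigvee_iX_iX'_{i+j}$, where $i+j$ is taken modulo $n$. The mean of $T_j$ is $1-(1-p^2)^n\in[s/2,s]$, so $\mathrm{Mis}\ge cs\ge c\Psi_d(s)$.

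Let $M=|X|+|X'|$. To estimate KL, reset all $T_j$ to 0 when $M\ge8$. This event has probability at most $(2\kappa)^8\le Cs^{16/5}$, so the error in (7) is $O(s^2)$.

With $\varepsilon_j=2y_{2n+j}-1$, the resulting density against the uniform measure is $\mathbb E[\prod_j(1+\varepsilon_jT_j)\mid B,B']$. At most 12 of the $T_j$ now equal 1, so the product is at most $2^{12}$. The event $M\ge3$ has conditional probability $O(\kappa^3)$.

When $M\le2$, the product is 1 unless $X_i=X'_{i+j}=1$ for some $i,j$, in which case it is $1+\varepsilon_j$. That configuration has conditional probability $4p^2B_iB'_{i+j}(1+O(\kappa))$. The density is therefore, uniformly,

$$1+\sum_j\varepsilon_j\cdot4p^2\sum_iB_iB'_{i+j}+O(\kappa^3).$$

Compare it with the product density $\prod_j(1+s\varepsilon_j)=1+s\sum_j\varepsilon_j+O(\kappa^4)$, which is at least $\frac12$. Under the uniform measure, the $\varepsilon_j$ are independent signs, independent of $(B,B')$. Each coefficient $4p^2\sum_iB_iB'_{i+j}$ has mean $s$ and variance $3s^2/n$. Hence $\chi^2\le C(s^2+\kappa^6)\le Cs^2$. ∎

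### A.6 Proof of Theorem 3 (Complete Entanglement)

Take $n=d$, $p=\frac12$, $\lambda=\log2$ and $w=\lceil100\log d\rceil$. Put $Y_j=T_j(X)$ and $K=|X|$. With probability $1-o(1)$, every unit has at most $2^w=d^{O(1)}$ tuples.

The function $u\mapsto1-2^{-u^w}$ is $w$-Lipschitz on $[0,\infty)$ and equals $\frac12$ at $u=1$. Thus

$$\mathbb E\big(\theta(K)-\tfrac12\big)^2\le w^2\,\mathbb E(2K/d-1)^2=w^2/d.\tag{11}$$

*Step 1: Entropy.* The entropy deficit of $Y$ is its KL divergence from the uniform law. By convexity and the chain rule, its mean over $\mathbf T$ is at most

$$I(\mathbf T;Y\mid K)+4d\,\mathbb E\big(\theta(K)-\tfrac12\big)^2\le I(\mathbf T;Y\mid K)+4w^2.$$

For two uniform vectors with $k\ge1$ ones, let $\ell=k-|x\wedge x'|$. Each value of $\ell$ has probability $\binom k\ell\binom{d-k}\ell/\binom dk\le\binom d{2\ell}/\binom dk$, and $\rho^w\le e^{-w\ell/d}$. Lemma 7(b) gives

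$$I(\mathbf T;Y\mid K=k)\le\log\frac{2^d}{\binom dk}+\log\sum_{\ell\ge0}\binom d{2\ell}\Big(\frac{1+e^{-w\ell/d}}2\Big)^d.$$

We split the sum into three ranges.

- For $\ell\le d/w$, use $(1+e^{-u})/2\le e^{-u/4}$ on $[0,1]$. Each term is at most $d^{2\ell}e^{-w\ell/4}\le d^{-23\ell}$.
- For $d/w<\ell\le d/100$, the binomial coefficients sum to at most $e^{d/10}$. These terms total at most $e^{d/10}\,0.7^d\le1$.
- For $\ell>d/100$, we have $e^{-w\ell/d}\le1/d$. These terms total at most $(1+1/d)^d\le e$.

The sum is thus at most 5, and for $k=0$ the information is zero. The mean of $\log(2^d/\binom dK)$ is the entropy of $K$, which is at most $\log(d+1)$. The expected deficit is therefore at most $4w^2+\log(5d+5)=O(\log^2d)$.

*Step 2: Correlations.* Let $R_j=T_j(X)-\theta(K)$, and obtain $X'$ by flipping each bit of $X$ independently with probability $\frac14$. Lemma 7(a), with $q=\frac38$, gives

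$$\mathbb E_{\mathbf T}\sum_{S\subseteq[d]}2^{-|S|}\hat R_j(S)^2=\mathbb E\operatorname{Cov}_T(T(X),T(X'))\le\Big(\frac34+\frac{2w}d\Big)^w\le d^{-20}.$$

So with probability $1-o(1)$, all Walsh coefficients of degree at most 1 of all the $R_j$ have absolute value at most $d^{-2}$. By (11), the mean of $\theta(K)$ is within $w/\sqrt d$ of $\frac12$. Its $d$ first-degree coefficients are equal by symmetry, so each is at most $w/d$ in absolute value. This proves assertion 2 on that event.

*Step 3: Choice of the units, and sums.* Given $X$, the $R_j$ are independent and centered, so $\mathbb E_{\mathbf T}\mathbb E_X(\sum_jR_j)^2\le d/4$. By Markov's inequality, we can fix $\mathbf T$ so that the size bound and Step 2 hold, the entropy deficit is at most four times the bound of Step 1, and $\mathbb E_X(\sum_jR_j)^2\le d$. Assertion 1 follows, since TC is at most the deficit and Lemma 4 bounds DIP.

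Finally, $G=(2K-d)/\sqrt d$ is asymptotically standard normal. For bounded $G$,

$$\theta(K)=\frac12+\frac{\log2}2\cdot\frac{wG}{\sqrt d}+O(w^2/d).$$

Since $\sum_jY_j=d\,\theta(K)+\sum_jR_j$ and $w\to\infty$, it follows that

$$\frac{\sum_jY_j-d/2}{w\sqrt d}-\frac{\log2}2\,G\to0\quad\text{in probability}.$$

The normalized midranks of both sums therefore differ from $\Phi(G)$ by $o(1)$ in probability, where $\Phi$ is the normal distribution function. They are bounded, and $\Phi(G)$ is asymptotically uniform, so their correlation tends to 1. This is assertion 3. ∎
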